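# Sharp Conditions for the $L^p$-Solvability of Fully Coupled Forward-Backward Stochastic Differential Equations with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study fully coupled forward-backward stochastic differential equations with Poisson jumps and random Lipschitz coefficients. The jump integrand $K$ enters the jump coefficient pointwise, and the other coefficients are Lipschitz in $K$ for a weighted $L^1$-norm. For every $p\in(1,\infty)$, we find the exact condition on the Lipschitz constants under which all such equations are uniquely solvable in $L^p$ on short time intervals. For $p>2$, it forbids any dependence of the jump coefficient on the Brownian integrand $Z$, but allows an arbitrarily strong dependence of the diffusion coefficient on $K$. For $p<2$ these roles are exchanged. The admissible exponents can therefore reduce to the single value $2$, or form an interval that omits $2$. If a loss of integrability across the exponent $2$ is accepted, the exact condition becomes a spectral radius bound. Under this bound, deterministic coefficients of linear growth give exactly one solution with all moments on short intervals, although there may be infinitely many square-integrable solutions. The higher moment results extend to any horizon when the equation is uniquely $L^2$-solvable from all initial data and its decoupling field obeys the corresponding Lipschitz bound.

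## 1 Introduction

The theory of *forward-backward stochastic differential equations* (FBSDEs) began with Antonelli [1]. Its $L^2$ part is well developed, both under weak coupling (Pardoux and Tang [17]) and through decoupling fields (Delarue [7], Ma et al. [13]). Backward equations with Poisson jumps go back to Tang and Li [19] and Barles et al. [3]. For fully coupled *FBSDEs with Poisson jumps* (FBSDEPs), $L^2$-solvability under monotonicity is due to Wu [22]. Feng and Garry [8] recently extended it to McKean-Vlasov equations with infinite jump activity.

Optimal control needs more than square integrability. With a nonconvex control domain, the maximum principle rests on $L^p$-estimates with $p>2$; see Hu et al. [9]. With jumps, such estimates are delicate even for forward equations, as Song et al. [18] pointed out.

Without jumps, Yong [24] proved $L^p$-solvability on short intervals under a smallness condition, and asked whether an $L^2$-solution is an $L^p$-solution. Xie and Yu [23] and Meng and Yang [15] gave sufficient conditions. With jumps, Li and Wei [12] obtained $L^p$-estimates under additional growth or smallness conditions on the diffusion coefficient $\sigma$ and the jump coefficient $f$. Zheng and Shi [25] took $f$ independent of both martingale integrands $Z$ and $K$.

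The closest result, and our starting point, is Proposition 2.1 of Wang, Si and Shi [20]. It treats $p\geqslant2$ under two restrictions. The Lipschitz constants in $(Y,Z,K)$ must lie below a non-explicit bound depending on $p$ and the horizon, and $f$ must not depend on $Z$.

In this paper we determine exactly which restrictions are needed. Let $\Lambda$ be the Lipschitz constant of the terminal function. Let $A=(a_{ij})$ be the $2\times2$ matrix whose first row holds the Lipschitz constants of $\sigma$ in $Z$ and $K$, and whose second row holds those of $f$, in the sense of **(H0)** below. Put $\beta_p=\max\{p-1,\frac1{p-1}\}$. Put $\gamma_p=1$ if the jump intensity is finite, and $\gamma_p=\beta_p$ if it is infinite. Define

$$
\kappa_p(A)\triangleq\begin{cases}
\|A\|, & p=2,\\
\max\{\beta_pa_{11},\ \gamma_pa_{22}\}, & p>2,\ a_{21}=0,\quad\text{or}\quad p<2,\ a_{12}=0,\\
+\infty, & \text{otherwise.}
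\end{cases}\tag{1.1}
$$

Our results are as follows.

1. All FBSDEPs with these constants are uniquely solvable in $L^p$ on short intervals if and only if $\Lambda\kappa_p(A)<1$ (Theorem 3.1). This holds in all dimensions and includes the critical case. Necessity refers to the whole class: if the condition fails, then on every horizon some scalar linear member is not uniquely solvable.

2. The weaker condition $\Lambda\rho(A)<1$, with $\rho$ the spectral radius, is the exact condition for short-time existence in $L^p$, $p<2$, from data in $L^q$, $q>2$. For deterministic coefficients of linear growth it gives a unique solution with all moments, even if $f$ depends on $Z$ (Theorem 3.2). Uniqueness in $L^2$ can nevertheless fail (Example 3.1).

3. On any horizon, if the equation is uniquely $L^2$-solvable from all initial data, the same conditions give higher moments once $\Lambda$ is replaced by the Lipschitz constant of the decoupling field (Theorem 3.3). With jumps and random data, the answer to Yong's question is in general negative for every $p>2$, even under monotonicity (Example 3.2).

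The mechanism is a mismatch of scales. Over a time $h$, a Brownian increment has $L^p$-norm of order $h^{1/2}$ and a Poisson increment has $L^p$-norm of order $h^{1/p}$. For $p\neq2$, passing an integrand from one noise to the other is thus negligible in one direction and unbounded in the other.

The constant $\beta_p$, the function $U$ below, and the type of two-point martingale used in Case 3 of Appendix A.4 are due to Burkholder [5, 6]. Without jumps, the criterion reduces to $\Lambda\beta_pa_{11}<1$. This follows from his work and parallels the critical interval for Beltrami operators [2]. Our contribution concerns the jumps and their interaction with the Brownian motion. We also use a splitting argument in the style of Brezis and Lieb [4], and the familiar bound of $Z$ by the Lipschitz constant of the decoupling function (see [7]). The weighted dependence on $K$ follows [3]. The need for care with this dependence when $p<2$ was noticed by Kruse and Popier [11].

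Section 2 states the problem and a short-time martingale inequality. Section 3 contains the main theorems, and Section 4 concludes. The longer proofs are in the Appendix.

*Notations.* $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_p$ is the norm of $L^p(P)$. For a matrix, $\|A\|$ is the operator norm. The constant $C$ may change from line to line, and $\simeq$ denotes two-sided bounds with constants depending only on $p$.

## 2 Problem formulation and preliminaries

### 2.1 Problem formulation

Let $W$ be a $d$-dimensional Brownian motion, $d\geqslant1$. Let $N$ be an independent Poisson random measure with intensity $\nu(de)dt$, where $\nu\neq0$ is $\sigma$-finite on a Polish space $\mathcal E$. Write $\tilde N$ for the compensated measure and $\{\mathcal F_t\}$ for the augmented filtration of $(W,N)$.

Fix a bounded Borel function $\ell>0$ with $\int_{\mathcal E}\ell^2d\nu=1$. Examples are a constant when $\nu$ is finite, and a multiple of $1\wedge|e|$ for a Lévy measure. For $k:\mathcal E\to\mathbf R^m$ set

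$$
\|k\|\triangleq\Big(\int_{\mathcal E}|k|^2d\nu\Big)^{1/2},\qquad |k|_\ell\triangleq\int_{\mathcal E}|k|\ell\,d\nu\leqslant\|k\|.
$$

Let $1<p<\infty$ and let $I$ be a compact time interval. For càdlàg adapted $X$ and predictable $B,Z,K$, put

$$
\|X\|_{\mathbb S}\triangleq\Big\|\sup_{t\in I}|X_t|\Big\|_p,\qquad \|B\|_{\mathbb D}\triangleq\Big\|\int_I|B_t|dt\Big\|_p,
$$

$$
\|Z\|_{\mathbb H}\triangleq\Big\|\Big(\int_I|Z_t|^2dt\Big)^{1/2}\Big\|_p,\qquad
\|K\|_{\mathbb J}\triangleq\Big\|\Big(\int_I\int_{\mathcal E}|K_t(e)|^2N(de,dt)\Big)^{1/2}\Big\|_p .
$$

Let $\mathscr M^p(I)$ be the Banach space of $\Theta=(X,Y,Z,K)$, valued in $\mathbf R^n\times\mathbf R^m\times\mathbf R^{m\times d}\times\mathbf R^m$, with norm

$$
\|\Theta\|_{\mathscr M^p}\triangleq\|X\|_{\mathbb S}+\|Y\|_{\mathbb S}+\|Z\|_{\mathbb H}+\|K\|_{\mathbb J}.
$$

Writing $\Theta_t=(X_{t-},Y_{t-},Z_t,K_t(\cdot))$, we consider

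$$
\left\{\begin{aligned}
dX_t&=b(t,\Theta_t)dt+\sigma(t,\Theta_t)dW_t+\int_{\mathcal E}f(t,X_{t-},Y_{t-},Z_t,K_t(e),e)\tilde N(de,dt),\\
-dY_t&=g(t,\Theta_t)dt-Z_tdW_t-\int_{\mathcal E}K_t(e)\tilde N(de,dt),\\
X_0&=x_0,\qquad Y_T=\phi(X_T).
\end{aligned}\right.\tag{2.1}
$$

An *$L^p$-solution* is an element of $\mathscr M^p[0,T]$ for which all the integrals are defined and (2.1) holds.

**(H0)** The coefficients $b,\sigma,g,f$ are predictable, and $\phi$ is $\mathcal F_T$-measurable. There are constants $L,a_{ij}\geqslant0$ and $\Lambda>0$ such that, with $\delta$ denoting differences,

$$
\begin{aligned}
|\delta b|+|\delta g|&\leqslant L\big(|\delta x|+|\delta y|+|\delta z|+|\delta k|_\ell\big),\\
|\delta\sigma|&\leqslant L\big(|\delta x|+|\delta y|\big)+a_{11}|\delta z|+a_{12}|\delta k|_\ell,\\
|\delta f(e)|&\leqslant L\ell(e)\big(|\delta x|+|\delta y|\big)+a_{21}\ell(e)|\delta z|+a_{22}|\delta k(e)|,\\
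|\delta\phi|&\leqslant\Lambda|\delta x|.
\end{aligned}
$$

The size of the data is

$$
D_p\triangleq|x_0|+\|\phi(0)\|_p+\|b(\cdot,0)\|_{\mathbb D}+\|g(\cdot,0)\|_{\mathbb D}+\|\sigma(\cdot,0)\|_{\mathbb H}+\|f(\cdot,0,\cdot)\|_{\mathbb J}.
$$

**Problem.** For which $(p,A,\Lambda)$ do **(H0)** and $D_p<\infty$ guarantee a unique $L^p$-solution when $T$ is small?

**Remark 2.1.** In [20], $K$ is denoted by $\tilde Z$, and our $Z_t$ corresponds to $\int_{\mathcal E}Z_{(t,e)}\nu(de)$. Progressive controls inside $f$, as in [18, 20], are covered when $\nu$ is finite. Indeed, represent the compensated sum of a bounded progressive process $u$ over the jump times as a stochastic integral. Its jump integrand is a predictable $v_t(e)$ that equals $u_t$ at every atom of $N$. An unbounded $u$ is first mapped homeomorphically into a bounded set.

### 2.2 $L^p$-estimates of stochastic integrals on short intervals

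Let $I=[s,s+h]$ and

$$
\mathbf I(Z,K)\triangleq\int_IZ_tdW_t+\int_I\int_{\mathcal E}K_t(e)\tilde N(de,dt).
$$

We use four known facts.

**(F1)** By martingale representation [10, Theorem III.4.34] and the Burkholder-Davis-Gundy and Doob inequalities, each element of $L^p(\mathcal F_{s+h})$ is uniquely of the form $y+\mathbf I(Z,K)$ with $y\in L^p(\mathcal F_s)$, and

$$
\|y+\mathbf I(Z,K)\|_p\simeq\|y\|_p+\|Z\|_{\mathbb H}+\|K\|_{\mathbb J}.
$$

Both sides are also equivalent to the $\mathbb S$-norm of the associated martingale.

**(F2)** Put $\mathcal N_1(K)=\|(\int_I\|K_t\|^2dt)^{1/2}\|_p$ and $\mathcal N_2(K)=(\mathbb E\int_I\int_{\mathcal E}|K|^pd\nu\,dt)^{1/p}$. Then ([14, 16] and [12, Lemma 3.1])

$$
\|K\|_{\mathbb J}\simeq\mathcal N_1(K)+\mathcal N_2(K)\quad(p\geqslant2),\qquad
\|K\|_{\mathbb J}\leqslant C\min\{\mathcal N_1(K),\mathcal N_2(K)\}\quad(p\leqslant2).
$$

**(F3)** (G. Wang [21].) If $M,M'$ are càdlàg Hilbert-valued martingales, $|M'_0|\leqslant|M_0|$, and $[M]-[M']$ is nondecreasing, then $\|M'_t\|_p\leqslant\beta_p\|M_t\|_p$.

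**(F4)** (Burkholder [6], with one variable rescaled by $\beta_p$.) For Euclidean vectors $x,y$, let

$$
U(x,y)\triangleq p(1+\beta_p)^{1-p}\big(|x|-|y|\big)\big(\beta_p|x|+|y|\big)^{p-1}.
$$

Then $|x|^p-|y|^p\leqslant U(x,y)$. For $x\ne0$ and $y\neq0$, the second derivative of $U$ in a direction $(u,v)$ is at most $c(x,y)(\beta_p^2|u|^2-|v|^2)$, where $c(x,y)\geqslant0$.

The first lemma identifies the terms that are negligible on short intervals.

**Lemma 2.1.** *There is a function $\varpi$, depending only on $p,\nu,\ell$, with $\varpi(h)\to0$ as $h\to0$, such that for $h\leqslant 1$:*

1. $\|X\|_{\mathbb D}+\|X\|_{\mathbb H}+\|\ell X_-\|_{\mathbb J}\leqslant\varpi(h)\|X\|_{\mathbb S}$;
2. $\|Z\|_{\mathbb D}\leqslant\varpi(h)\|Z\|_{\mathbb H}$ *and* $\||K|_\ell\|_{\mathbb D}\leqslant\varpi(h)\|K\|_{\mathbb J}$;
3. *if $p>2$, then* $\||K|_\ell\|_{\mathbb H}\leqslant\varpi(h)\|K\|_{\mathbb J}$;
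4. *if $p<2$, then* $\|\ell Z\|_{\mathbb J}\leqslant\varpi(h)\|Z\|_{\mathbb H}$.

The next inequality is the main tool for existence and uniqueness.

**Proposition 2.1.** *Let $\kappa_p(A)<\infty$ and $\epsilon>0$. There is $h_0>0$, depending only on $p,A,\epsilon,\nu,\ell$, with the following property. Suppose $h\leqslant h_0$, $y\in L^p(\mathcal F_s)$, $\|Z\|_{\mathbb H}+\|K\|_{\mathbb J}<\infty$, and the predictable processes $\Sigma,F$ satisfy*

$$
|\Sigma_t|\leqslant a_{11}|Z_t|+a_{12}|K_t|_\ell,\qquad |F_t(e)|\leqslant a_{21}\ell(e)|Z_t|+a_{22}|K_t(e)|.\tag{2.2}
$$

*Then*

$$
\|\mathbf I(\Sigma,F)\|_p\leqslant\big(\kappa_p(A)+\epsilon\big)\|y+\mathbf I(Z,K)\|_p .
$$

Both results are proved in the Appendix.

## 3 Sharp solvability conditions

### 3.1 Solvability in $L^p$

We state the local result with a general terminal map, so that it can later be iterated.

**Lemma 3.1.** *Let **(H0)** hold and $\Lambda\kappa_p(A)<1$. There are $T_0,C>0$, depending only on $p,A,\Lambda,L,\nu,\ell$, with the following property. Let $I=[s,s+h]\subset[0,T]$ with $h\leqslant T_0$, let $\xi\in L^p(\mathcal F_s)$, and let $\Phi:L^p(\mathcal F_{s+h};\mathbf R^n)\to L^p(\mathcal F_{s+h};\mathbf R^m)$ be $\Lambda$-Lipschitz. Compute $D_p$ on $I$, with $\|\xi\|_p$ and $\|\Phi(0)\|_p$ as its first two terms, and suppose that it is finite.*

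*Then the equations in (2.1), with $X_s=\xi$ and $Y_{s+h}=\Phi(X_{s+h})$, have a unique solution in $\mathscr M^p(I)$. It satisfies $\|\Theta\|_{\mathscr M^p}\leqslant CD_p$ and is a $C$-Lipschitz function of $\xi$.*

For the converse, we define a *test pair* on $[s,T]$. It consists of real $L^p$-martingales $X,Y$ with constant initial values $x,y$, driven by $W^1$ and $\tilde N$, and independent of $\mathcal F_s$. Their respective integrands $(\Sigma,F)$ and $(Z,K)$ must satisfy

$$
\Sigma_t=c_{11}(t)Z_t+c_{12}(t)\int_{\mathcal E}K_t\ell\,d\nu,\qquad F_t(e)=c_{21}(t)\ell(e)Z_t+c_{22}(t)K_t(e),\tag{3.1}
$$

for deterministic Borel functions with $|c_{ij}|\leqslant a_{ij}$.

**Lemma 3.2.** *Let $\kappa_p(A)\geqslant1$. For all $s<T$ and $M>0$, there is a test pair on $[s,T]$ with*

$$
\|X_T\|_p+\|Y_T\|_p>M\Big(|x|+|y|+\big\|(|Y_T|-|X_T|)^+\big\|_p\Big).\tag{3.2}
$$

The proofs of both lemmas are in the Appendix. They lead to the main result.

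**Theorem 3.1 (Sharp $L^p$-solvability).** *Let $1<p<\infty$, $\Lambda>0$ and $a_{ij}\geqslant0$, and let $\kappa_p(A)$ be given by (1.1).*

1. *Suppose $\Lambda\kappa_p(A)<1$. For every $L$ there are $T_0,C>0$, depending only on $p,A,\Lambda,L,\nu,\ell$, such that (2.1) has a unique $L^p$-solution whenever $T\leqslant T_0$, **(H0)** holds and $D_p<\infty$. Moreover, $\|\Theta\|_{\mathscr M^p}\leqslant CD_p$.*

2. *Suppose $\Lambda\kappa_p(A)\geqslant1$. For every $T>0$ there is a linear equation (2.1) with $n=m=1$ and $D_p<\infty$, satisfying **(H0)** with $L=0$, which has either no $L^p$-solution or more than one.*

*Proof.* Part 1 is contained in Lemma 3.1. For part 2, replace $X$ by $\Lambda X$ and $A$ by $\Lambda A$, so that $\Lambda=1$.

For each $j\geqslant1$, take a test pair $(X^j,Y^j)$ on $[2T/3,T]$ satisfying (3.2) with $M=j$. Denote its coefficient matrix by $c^j$ and its initial value by $(x^j,y^j)$. Choose an $\mathcal F_T$-measurable $G_j$ with $|G_j|\leqslant1$ and

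$$
|Y_T^j-G_jX_T^j|=(|Y^j_T|-|X^j_T|)^+.
$$

Partition $\Omega$ into sets $\Omega_j\in\mathcal F_{T/3}$ of positive probability. Put $G=\sum_j1_{\Omega_j}G_j$ and $c=\sum_j1_{\Omega_j}1_{(2T/3,T]}c^j$. Consider

$$
\left\{\begin{aligned}
dX_t&=b^0_tdt+\Sigma_tdW^1_t+\int_{\mathcal E}F_t(e)\tilde N(de,dt),&&X_0=0,\\
-dY_t&=g^0_tdt-Z_tdW_t-\int_{\mathcal E}K_t(e)\tilde N(de,dt),&&Y_T=GX_T+\xi,
\end{aligned}\right.
$$

where $(\Sigma,F)$ is given by (3.1), using this $c$ and the first component of $Z$. Suppose that this system has exactly one $L^p$-solution whenever $\|b^0\|_{\mathbb D}+\|g^0\|_{\mathbb D}+\|\xi\|_p<\infty$.

The solution map is then linear, and we claim that its graph is closed. If data and solutions converge, the martingales $X-\int b^0dt$ converge in $\mathbb S$. By (F1), their integrands converge in $\mathbb H\times\mathbb J$. By Lemma 2.1(2), convergence in $\mathbb H$ and $\mathbb J$ implies convergence in $L^1(dt\,dP)$ and $L^1(\ell\,d\nu\,dt\,dP)$, respectively. Hence (3.1) passes to the limit, and so do both equations. The closed graph theorem gives

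$$
\|\Theta\|_{\mathscr M^p}\leqslant C\big(\|b^0\|_{\mathbb D}+\|g^0\|_{\mathbb D}+\|\xi\|_p\big).
$$

Now let $(X,Y)$ vanish on $[0,T/3]$ and outside $\Omega_j$. On $\Omega_j$, let it move linearly to $(x^j,y^j)$ during $[T/3,2T/3]$ and then follow $(X^j,Y^j)$. This is a solution for data with

$$
\int_0^T(|b^0_t|+|g^0_t|)dt=1_{\Omega_j}(|x^j|+|y^j|),\qquad|\xi|=1_{\Omega_j}(|Y^j_T|-|X^j_T|)^+.
$$

By independence, the factor $P(\Omega_j)^{1/p}$ cancels in the estimate. For $j>C$ this contradicts (3.2). $\square$

**Remark 3.1.** Suppose $\Lambda\max\{a_{11},a_{22}\}<1$; otherwise no exponent is admissible. Let $\mu=\Lambda a_{11}$ if $\nu$ is finite, and $\mu=\Lambda\max\{a_{11},a_{22}\}$ if not. The admissible exponents are exactly the following.

| Exponents | Admissible if and only if |
|---|---|
| $1+\mu<p<2$ | $a_{12}=0$ |
| $p=2$ | $\Lambda\lVert A\rVert<1$ |
| $2<p<1+1/\mu$ | $a_{21}=0$ |

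Thus the assumption in [20] that $f$ does not depend on $Z$ cannot be removed for any $p>2$, however small the coupling is. On short intervals and for $p>2$, no smallness is needed in $Y$, nor for $\sigma$ in $K$. When $\nu$ is finite, the bound for $f$ in $K$ does not deteriorate as $p$ grows.

**Remark 3.2.** Let $\nu$ be finite and $p\geqslant2$. Hölder's inequality gives Lemma 2.1(2)-(3) with $\|K_t\|$ in place of $|K_t|_\ell$. The proofs then show that Theorem 3.1 also holds with $\|\delta k\|$ in place of $|\delta k|_\ell$ in **(H0)**.

### 3.2 Solvability under a spectral radius condition

Since $\rho(A)=\max\{a_{11},a_{22}\}$ for triangular $A$, we always have $\rho(A)\leqslant\kappa_p(A)$. If $a_{12}a_{21}>0$, it can happen that $\Lambda\rho(A)<1$ while no exponent is admissible. We now show that the equation can still be solved. For the deterministic case we need the following assumption.

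**(H1)** The coefficients are deterministic. The functions $b(t,0)$, $\sigma(t,0)$, $g(t,0)$ and $f(t,0,e)/\ell(e)$ are bounded.

**Lemma 3.3.** *Let **(H0)**-**(H1)** hold and $\Lambda\|A\|<1$. There is $T_0>0$, depending only on $A,\Lambda,L,\nu,\ell$, such that the following holds when $T-s\leqslant T_0$. For a deterministic function $\theta$, the solution in $\mathscr M^2[s,T]$ with $X_s=\xi\in L^2(\mathcal F_s)$ satisfies $Y_t=\theta(t,X_t)$. Moreover, $\|\Theta\|_{\mathscr M^p}\leqslant C_p(1+\|\xi\|_p)$ for all $p\geqslant2$.*

This is proved in the Appendix.

**Theorem 3.2.** *Let $\Lambda\rho(A)<1$ and let **(H0)** hold. There is $T_0>0$, depending only on $A,\Lambda,L,\nu,\ell$, such that for $T\leqslant T_0$:*

1. *If $D_q<\infty$ for some $q>2$, then (2.1) has a solution with $\|\Theta\|_{\mathscr M^p}\leqslant C_{p,q}D_q$ for all $p\in(1,2)$. Every $L^r$-solution with $r>2$ coincides with it.*

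2. *Under **(H1)**, this solution satisfies $\|\Theta\|_{\mathscr M^p}\leqslant C_p(1+|x_0|)$ for all $p\in(1,\infty)$.*

*Conversely, let $\Lambda\rho(A)\geqslant1$ and $T>0$. Among scalar linear equations satisfying **(H0)**-**(H1)**, one has no $L^p$-solution for any $p>1$, and another has infinitely many solutions with all moments.*

*Proof.* The idea is that a change of the jump intensity conjugates $A$ by a diagonal matrix. For $w>0$ let

$$
A_w\triangleq\begin{pmatrix}a_{11}&a_{12}w^{-1/2}\\ a_{21}w^{1/2}&a_{22}\end{pmatrix}.
$$

Then $\inf_w\|A_w\|=\rho(A)$. Indeed, if $a_{12}a_{21}>0$, the choice $w=a_{12}/a_{21}$ makes $A_w$ symmetric. Otherwise let $w\to0$ or $w\to\infty$. Fix $w$ with $\Lambda\|A_w\|<1$.

The set $E_\epsilon=\{\ell\geqslant\epsilon\}$ has finite measure. Define $\nu'$ and $\ell'$ by

$$
\nu'=w\nu,\quad \ell'=\frac{\ell}{\alpha\sqrt w}\quad\text{on }E_\epsilon,\qquad
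\nu'=\nu,\quad\ell'=\frac{\max\{w^{1/2},w^{-1/2}\}}{\alpha}\,\ell\quad\text{off }E_\epsilon,
$$

where $\alpha\geqslant1$ is fixed by $\int\ell'^2d\nu'=1$. Since $\alpha\to1$ as $\epsilon\to0$, we can choose $\epsilon$ with $\Lambda\alpha\|A_w\|<1$. Note that

$$
\ell\leqslant\alpha w^{1/2}\ell',\qquad \ell\,d\nu\leqslant\alpha w^{-1/2}\ell'\,d\nu'.\tag{3.3}
$$

Define

$$
\frac{dQ}{dP}=w^{N(E_\epsilon\times[0,T])}\exp\{(1-w)\nu(E_\epsilon)T\}.
$$

Under $Q$, $W$ is a Brownian motion and $N$ is an independent Poisson measure with intensity $\nu'(de)dt$ on $[0,T]$. Rewritten with the new compensator, (2.1) keeps $\sigma,f,\phi$, while $b,g$ become

$$
b+(w-1)\int_{E_\epsilon}f(t,x,y,z,k(e),e)\nu(de),\qquad g-(w-1)\int_{E_\epsilon}k\,d\nu .
$$

By (3.3) and $\ell\geqslant\epsilon$ on $E_\epsilon$, the new equation satisfies **(H0)** for $(\nu',\ell')$, with matrix $\alpha A_w$ and a larger $L$. The extra term in $b(\cdot,0)$ is controlled by Lemma 2.1(2).

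The density and its inverse have all moments. Hence, for $p<2<q$,

$$
\|\cdot\|_{L^p(P)}\leqslant C\|\cdot\|_{L^2(Q)}\leqslant C\|\cdot\|_{L^q(P)}.
$$

The pathwise functionals in our norms do not depend on the measure. Part 1 therefore follows from Theorem 3.1(1), applied under $Q$ with exponent $2$. The transformation preserves **(H1)**, so part 2 follows from Lemma 3.3 under $Q$ and Hölder's inequality.

For the converse, let $c=A/(\Lambda\rho(A))$. By the Perron-Frobenius theorem, $\mathrm{Id}-\Lambda c$ is singular. Take $b=g=0$ and $\phi(x)=\Lambda x$. Let the coefficients of $dW^1$ and $\tilde N$ in the forward equation be $\Sigma+r_1$ and $F+r_2\ell$, with $(\Sigma,F)$ as in (3.1) and $r\in\mathbf R^2$.

In any $L^p$-solution, $X$ and $Y$ are martingales, so $Y=\Lambda X$. Thus $v_t=(Z^1_t,\int K_t\ell\,d\nu)^\top$ satisfies $(\mathrm{Id}-\Lambda c)v_t=\Lambda r$. If $r$ is outside the range of $\mathrm{Id}-\Lambda c$, there is no solution. If $r=0$, every $v$ in its kernel gives a solution with $Z^1=v_1$ and $K=v_2\ell$. $\square$

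The restriction $r>2$ in the uniqueness statement is essential.

**Example 3.1.** Let $d=1$, let $N$ be a Poisson process of rate one, and let $a>1$. Consider

$$
dX_t=aK_tdW_t,\qquad dY_t=Z_tdW_t+K_td\tilde N_t,\qquad X_0=0,\quad Y_T=|X_T|.
$$

Here $\rho(A)=0$. For small $T$, zero is therefore the only $L^r$-solution for any $r>2$. However, for every $T>0$ and every $y>0$ there is an $L^2$-solution with $Y_0=y$.

To construct it, set $Z=0$ and $K_t=(T-t)^{-1/2}(Y_{t-}-|X_t|)^+$, and solve the resulting SDE forward on $[0,T)$ from $(0,y)$. The process $Y-|X|$ has no negative jumps, and the solution is constant once $Y=|X|$. Hence $Y\geqslant|X|$, and

$$
a^2\mathbb E\int_0^tK_u^2du=\mathbb EX_t^2\leqslant\mathbb EY_t^2=y^2+\mathbb E\int_0^tK_u^2du .
$$

So $\mathbb E\int_0^TK_u^2du\leqslant y^2/(a^2-1)$, and both martingales converge at $T$, almost surely and in $L^2$. Since $\int_0^T(T-t)^{-1}dt=\infty$, the limit of $Y-|X|$ must be zero.

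### 3.3 Arbitrary time horizons

We use the following form of $L^2$-solvability. It holds, for instance, under monotonicity (see [12, Section 3.1]).

**(H2)** For every $t\in[0,T]$ and $\xi\in L^2(\mathcal F_t)$, (2.1) has a unique solution $\Theta^{t,\xi}\in\mathscr M^2[t,T]$ with $X_t=\xi$. For some constant $\bar\Lambda>0$, we have $|Y^{t,\xi}_t-Y_t^{t,\xi'}|\leqslant\bar\Lambda|\xi-\xi'|$ a.s.

**Theorem 3.3.** *Let $T>0$ be arbitrary, and let **(H0)** and **(H2)** hold.*

1. *If $p>2$, $D_p<\infty$ and $\bar\Lambda\kappa_p(A)<1$, then the $L^2$-solution is an $L^p$-solution, and $\|\Theta\|_{\mathscr M^p}\leqslant CD_p$.*

2. *If **(H1)** holds and $\bar\Lambda\rho(A)<1$, then it is an $L^p$-solution for all $p\in(1,\infty)$.*

*Proof.* We paste local solutions, as in [15]. Take a partition $\{t_i\}$ whose mesh is at most the $T_0$ of Lemma 3.1 for $\bar\Lambda$. We prove by backward induction that

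$$
\|\Theta^{t_i,\xi}\|_{\mathscr M^p}\leqslant C(\|\xi\|_p+D_p).
$$

This is clear at $T$. If it holds at $t_{i+1}$, then $\Phi(\xi)=Y_{t_{i+1}}^{t_{i+1},\xi}$ is a $\bar\Lambda$-Lipschitz map from $L^p$ to $L^p$. Solve on $[t_i,t_{i+1}]$ by Lemma 3.1, and continue with $\Theta^{t_{i+1},X_{t_{i+1}}}$. The result satisfies the required estimate. It also lies in $\mathscr M^2$, so it equals $\Theta^{t_i,\xi}$. This proves part 1.

For part 2, note that the proof of Theorem 3.2(2) works on any short interval and for any initial value with all moments. The induction hypothesis is now that, for such $\xi$, the solution $\Theta^{t_i,\xi}$ has all moments and $Y^{t_i,\xi}_{t_i}=\theta_i(\xi)$ for a deterministic $\theta_i$. By **(H2)**, $\theta_i$ is $\bar\Lambda$-Lipschitz. It can therefore serve as the terminal function on the preceding interval, where Lemma 3.3 supplies $\theta_{i-1}$. We conclude as before. $\square$

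**Example 3.2.** Let $d=1$ and $0<\epsilon<2$. Take $\psi\in L^2(0,T)$ belonging to no $L^p(0,T)$ with $p>2$, and put $M_t=\int_0^t\psi\,dW$. Consider

$$
\left\{\begin{aligned}
dX_t&=-Y_tdt-Z_tdW_t+\int_{\mathcal E}(\epsilon\ell Z_t-K_t)\tilde N(de,dt),&&X_0=0,\\
dY_t&=Z_tdW_t+\int_{\mathcal E}K_t\tilde N(de,dt),&&Y_T=\sin M_T.
\end{aligned}\right.
$$

The data are bounded, the monotonicity condition (H2.2) of [12] holds, and **(H2)** holds with every $\bar\Lambda>0$. We have $K=0$ and

$$
Z_t=\psi(t)\cos(M_t)\exp\Big\{-\frac12\int_t^T\psi^2du\Big\}.
$$

Since $\mathbb E\cos^2M_t\geqslant\frac12$, we get $\mathcal N_2(\ell Z)=\infty$ for every $p>2$. By (F1) and (F2), $\mathbb E\sup_t|X_t|^p=\infty$ for every $p>2$.

## 4 Concluding remarks

For the class **(H0)**, we have characterized short-time unique solvability in every $L^p$, and we have identified the spectral radius as the threshold for existence. The exponent $2$ is exceptional, because it is the only one at which the two noises have the same scale. For control problems with cost $Y_0$, the choice of solution space matters. In Example 3.1 with small $T$, $Y_0$ is determined in every $L^p$ with $p>2$, but takes every nonnegative value in $L^2$.

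We have not determined the exact threshold for $p>2$ when $\nu$ is infinite and $\sigma$ is Lipschitz in $K$ only for the $L^2(\nu)$-norm. Lemma 2.1(3) fails for that norm, so the dependence of $\sigma$ on $K$ is no longer negligible.

## Appendix

We repeatedly use the following splitting. If $|v|\leqslant\alpha_1+\alpha_2$ with $\alpha_i\geqslant0$, then $v=v_1+v_2$ with $|v_i|\leqslant\alpha_i$, where $v_i=\alpha_iv/(\alpha_1+\alpha_2)$ and $0/0=0$. This preserves predictability.

### A.1 Proof of Lemma 2.1

(1) The first two terms are at most $h\|X\|_{\mathbb S}$ and $h^{1/2}\|X\|_{\mathbb S}$. Moreover, $\mathcal N_1(\ell X_-)\leqslant h^{1/2}\|X\|_{\mathbb S}$. For $p\geqslant2$ we have $\ell\in L^p(\nu)$, so $\mathcal N_2(\ell X_-)\leqslant Ch^{1/p}\|X\|_{\mathbb S}$. Now apply (F2).

(2) The first bound is the Cauchy-Schwarz inequality. For the second, let $p'=p/(p-1)$, take $\xi\geqslant0$ with $\|\xi\|_{p'}\leqslant1$, and put $\xi_t=\mathbb E[\xi|\mathcal F_t]$. Then

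$$
\mathbb E\Big[\xi\int_I|K_t|_\ell dt\Big]=\mathbb E\int_I\int_{\mathcal E}\xi_{t-}\ell|K_t|\,N(de,dt)\leqslant\|K\|_{\mathbb J}\Big\|\Big(\int_I\int_{\mathcal E}\ell^2\xi_{t-}^2N(de,dt)\Big)^{1/2}\Big\|_{p'}.
$$

Apply (1) with exponent $p'$ and Doob's inequality, and take the supremum over $\xi$.

(3) Let $E_\epsilon=\{\ell\geqslant\epsilon\}$ and $r_\epsilon=\|\ell1_{E_\epsilon^c}\|$. Then $\nu(E_\epsilon)<\infty$, and $r_\epsilon\to0$ as $\epsilon\to0$. Hölder's inequality gives

$$
|K_t|_\ell\leqslant C_\epsilon\|K_t\|_{L^p(\nu)}+r_\epsilon\|K_t\|.
$$

Therefore

$$
\||K|_\ell\|_{\mathbb H}\leqslant C_\epsilon h^{1/2-1/p}\mathcal N_2(K)+r_\epsilon\mathcal N_1(K).
$$

Apply (F2) and take the infimum over $\epsilon$.

(4) Similarly, by (F2),

$$
\|\ell Z\|_{\mathbb J}\leqslant C\mathcal N_2(\ell1_{E_\epsilon}Z)+C\mathcal N_1(\ell1_{E^c_\epsilon}Z)\leqslant C\big(C_\epsilon h^{1/p-1/2}+r_\epsilon\big)\|Z\|_{\mathbb H}.\qquad\square
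$$

### A.2 Proof of Proposition 2.1

Put $R=\|y+\mathbf I(Z,K)\|_p$. For $p=2$, (2.2) gives

$$
|\Sigma_t|^2+\|F_t\|^2\leqslant\|A\|^2(|Z_t|^2+\|K_t\|^2),
$$

and the Itô isometry concludes.

Let $p\neq2$, and split off the off-diagonal terms of (2.2). One of them vanishes, because $\kappa_p(A)<\infty$. The integral of the other has $L^p$-norm at most $C\varpi(h)R$, by Lemma 2.1(3) or (4). If $\kappa_p(A)=0$, nothing remains. Otherwise, after division by $\kappa_p(A)$, we may assume

$$
\beta_p|\Sigma|\leqslant|Z|,\qquad\gamma_p|F|\leqslant|K|,
$$

and we must prove $\|\mathbf I(\Sigma,F)\|_p\leqslant(1+\epsilon)R$ for small $h$. If $\nu$ is infinite, this follows from (F3).

Now let $\lambda=\nu(\mathcal E)<\infty$ and $\lambda h\leqslant1$. For the jumps we know only that $|F|\leqslant|K|$.

*Step 1: removing the compensator.* Let $(T_j,e_j)$ be the successive atoms of $N$ after time $s$. We have $P(T_{j+1}>s+h\,|\,\mathcal F_{T_j})\geqslant e^{-\lambda h}$, and the events $\{T_j\leqslant s+h<T_{j+1}\}$ are disjoint. Hence

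$$
\begin{aligned}
\mathcal N_2(K)^p&=\sum_j\mathbb E\big[|K_{T_j}(e_j)|^p1_{\{T_j\leqslant s+h\}}\big]\\
&\leqslant e^{\lambda h}\sum_j\mathbb E\big[|K_{T_j}(e_j)|^p1_{\{T_j\leqslant s+h<T_{j+1}\}}\big]\leqslant e^{\lambda h}\|K\|_{\mathbb J}^p\leqslant CR^p .
\end{aligned}\tag{A.1}
$$

Define the uncompensated process

$$
V_t=(\hat X_t,\hat Y_t)\triangleq(0,y)+\int_s^t(\Sigma,Z)dW+\int_s^t\int_{\mathcal E}(F,K)\,dN .
$$

By Hölder's inequality and (A.1), the omitted compensators have $\mathbb S$-norm at most $C(\lambda h)^{1-1/p}R$. In particular, $\|V\|_{\mathbb S}\leqslant CR$.

*Step 2: between the jumps.* For $\tau>0$, apply Itô's formula to $V$ and the smooth function $(x,y)\mapsto U((x,\tau),(y,\tau))$. The $dt$-term is nonpositive, by (F4) summed over the columns of $(\Sigma,Z)$.

The function along $V$ is dominated by $C(1+\sup_t|V_t|^p)$ for $\tau\leqslant1$. Its sum of jumps is dominated by $C\int_I\int_{\mathcal E}(1+|V_{t-}|^p+|K|^p)dN$. Both bounds are integrable. We may therefore localize, take expectations, and let $\tau\to0$. Since $U(0,y)\leqslant0$, we obtain

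$$
\mathbb EU(V_{s+h})\leqslant\mathbb E\int_I\int_{\mathcal E}\big[U\big(V_{t-}+(F_t,K_t)\big)-U(V_{t-})\big]d\nu\,dt .\tag{A.2}
$$

*Step 3: at the jumps.* The formula for $U$ gives $|U(v)|\leqslant C|v|^p$ and $|U(v+w)-U(w)|\leqslant C|v|(|v|+|w|)^{p-1}$. By Young's inequality, for every $\eta>0$,

$$
U(v+w)-U(v)\leqslant U(w)+\eta|w|^p+C_\eta|v|^p .
$$

For $w=(F,K)$ we have $U(w)\leqslant0$, precisely because $|F|\leqslant|K|$. From (F4), (A.1) and (A.2),

$$
\|\hat X_{s+h}\|_p^p-\|\hat Y_{s+h}\|_p^p\leqslant C(\eta+C_\eta\lambda h)R^p .
$$

Restore the compensators using Step 1. Then choose first $\eta$ and next $h$ small. $\square$

### A.3 Proof of Lemma 3.1

For $\Theta\in\mathscr M^p(I)$, define $\Gamma\Theta=\Theta'$ as follows. The process $X'$ starts at $\xi$ and has the coefficients $b,\sigma,f$ evaluated along $\Theta$. Next,

$$
Y'_t=\mathbb E\Big[\Phi(X'_{s+h})+\int_t^{s+h}g(u,\Theta_u)du\,\Big|\,\mathcal F_t\Big],
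$$

and $(Z',K')$ is given by (F1). Lemma 2.1 and Proposition 2.1 show that $\Gamma$ maps $\mathscr M^p(I)$ into itself. Also $\|\Gamma0\|_{\mathscr M^p}\leqslant CD_p$, and the fixed points of $\Gamma$ are exactly the solutions.

Put $R(\Theta)=\|Y_s+\mathbf I(Z,K)\|_p$, and choose $\epsilon$ with $\vartheta\triangleq\Lambda(\kappa_p(A)+\epsilon)<1$. For two inputs, split $(\delta\sigma,\delta f)$ into a part satisfying (2.2) relative to $(\delta Z,\delta K)$ and a remainder. Lemma 2.1(1)-(2) controls the remainder and the drifts. For small $h$, Proposition 2.1 then yields

$$
\|\delta X'_{s+h}\|_p\leqslant(\kappa_p(A)+\epsilon)R(\delta\Theta)+C\varpi(h)\|\delta\Theta\|_{\mathscr M^p}.
$$

Since $\delta Y'_s+\mathbf I(\delta Z',\delta K')=\delta\Phi+\int_I\delta g\,dt$, this and (F1) give

$$
\begin{aligned}
R(\delta\Theta')&\leqslant\vartheta R(\delta\Theta)+C\varpi(h)\|\delta\Theta\|_{\mathscr M^p},\\
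\|\delta\Theta'\|_{\mathscr M^p}&\leqslant CR(\delta\Theta)+C\varpi(h)\|\delta\Theta\|_{\mathscr M^p}.
\end{aligned}
$$

Choose $\eta>0$ with $\vartheta+C\eta<1$. Then choose $T_0$ so that $C(1+\eta)\varpi(h)\leqslant\eta/2$ for $h\leqslant T_0$. The map $\Gamma$ is a contraction for the equivalent norm $R+\eta\|\cdot\|_{\mathscr M^p}$, which gives existence, uniqueness and the estimate. Finally, $\Gamma\Theta$ is Lipschitz in $\xi$ uniformly in $\Theta$, and hence so is the fixed point. $\square$

### A.4 Proof of Lemma 3.2

By a time shift we may take $s=0$. Coefficients $c_{ij}$ that are not mentioned are zero. Write $V=(X,Y)$ and $\chi(x,y)=(|y|-|x|)^+$. Since $\rho(A)\geqslant a_{22}$, the following four cases cover $\kappa_p(A)\geqslant1$.

*Case 1: $\rho(A)\geqslant1$.* Take $c=A/\rho(A)$ and a nonzero vector $(z,k)^\top$ fixed by $c$. With $x=y=0$, $Z=z$ and $K=k\ell$, we get $X=Y\neq0$. The right side of (3.2) vanishes.

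*Case 2: $p>2$ and $a_{21}>0$, or $p<2$ and $a_{12}>0$.* Let $x=y=0$.

For $p>2$, take $c_{21}=a_{21}$, $Z=1_{(0,h]}$ and $K=0$. By (F1)-(F2), $\|X_T\|_p\geqslant h^{1/p}/C$ and $\|Y_T\|_p\leqslant Ch^{1/2}$.

For $p<2$, take $c_{12}=a_{12}$, $Z=0$ and $K_t(e)=1_{(0,h]}(t)1_E(e)$, where $0<\nu(E)<\infty$. Then $\|X_T\|_p\geqslant h^{1/2}/C$ and $\|Y_T\|_p\leqslant Ch^{1/p}$.

In both situations $\|X_T\|_p/\|Y_T\|_p\to\infty$ as $h\to0$. Since $\chi(V_T)\leqslant|Y_T|$, (3.2) follows.

*Case 3: $p\neq2$, and either $\beta_pa_{11}\geqslant1$, or $\nu$ is infinite and $\beta_pa_{22}\geqslant1$.* Let $a=1/\beta_p$, and let $\epsilon_j\in\{0,1\}$ be the parity of $j\geqslant1$. Define points of the plane by

$$
v_j=\begin{cases}(aj,\ \epsilon_j),&p>2,\\ (a\epsilon_j,\ j),&p<2,\end{cases}\qquad w_j=v_j-\frac jp\,(v_{j+1}-v_j).
$$

The absolute values of the coordinates of $w_j$ are $(j/p,\ j/p+\epsilon_j)$ for $p>2$, and $(aj/p+a\epsilon_j,\ aj/p)$ for $p<2$. Hence $\chi(w_j)\leqslant1$ and $|w_j|\geqslant j/C$.

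Fix an integer $J\geqslant2$ and divide $(0,T]$ into consecutive intervals $I_1,\dots,I_{J-1}$. Choose events $B_j$ of probability $j/(j+p)$, determined by the noise on $I_j$, as follows.

- If $\beta_pa_{11}\geqslant1$, let $B_j$ be the event that the increment of $W^1$ over $I_j$ lies below a suitable level.
- Otherwise, let $B_j=\{N(E_j\times I_j')=0\}$, where $I_j'\subset I_j$ is an interval and $\exp\{-\nu(E_j)|I'_j|\}=j/(j+p)$. This is possible because $\nu$ is infinite and $\sigma$-finite.

Let $V$ be the bounded martingale with terminal value

$$
V_T=v_1+\sum_{j=1}^{J-1}1_{B_1\cap\dots\cap B_{j-1}}\Big(1_{B_j}-\frac jp1_{B_j^c}\Big)(v_{j+1}-v_j).
$$

The factors $1_{B_j}-\frac jp1_{B_j^c}$ are independent and centered. So $V_0=v_1$, and $dX=\pm a\,dY$ on $I_j$ with a deterministic sign. Only $W^1$, or only $\tilde N$, drives $V$. Thus $V$ is a test pair with $c_{11}=\pm a$, or with $c_{22}=\pm a$.

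Put $\pi_j=\prod_{i<j}\frac{i}{i+p}\simeq j^{-p}$. The martingale ends at $w_j$ with probability $\pi_j\,p/(j+p)$ for $j<J$, and at $v_J$ with probability $\pi_J$. Therefore

$$
\mathbb E|V_T|^p\geqslant\frac1C\sum_{j<J}\frac1j,\qquad\mathbb E\chi(V_T)^p\leqslant1+\pi_JJ^p\leqslant C .
$$

Taking $J$ large gives (3.2).

*Case 4: $p=2$ and $\rho(A)<1\leqslant\|A\|$.* Here we pass the same amount of energy through many successive rare jumps.

Take $c=A/\|A\|$. By the Perron-Frobenius theorem for $c^\top c$, there are unit vectors $(z,k)^\top$ and $(z',k')^\top=c(z,k)^\top$ with nonnegative entries. They are different because $\rho(c)<1$. Hence

$$
z^2-z'^2=k'^2-k^2\neq0 .
$$

The quadratic equation $(k+z\eta)^2=(k'+z'\eta)^2$ therefore has two real roots with product $-1$. The centered law on these two roots has variance one.

Fix $J$, and take consecutive intervals $I_1,\dots,I_J$ of length $h\leqslant T/J$. Let $\eta_j=\int_{I_j}H^j_tdW^1_t$ have this two-point law and be a function of the increment of $W^1$ over $I_j$. Set

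$$
\zeta_j=\int_{I_j}\int_{\mathcal E}H^j_t\ell(e)\tilde N(de,dt),\qquad\Pi_0=1,\quad\Pi_j=\zeta_1\cdots\zeta_j .
$$

The pairs $(\eta_j,\zeta_j)$ are independent, and $\mathbb E\zeta_j^2=1$. On the other hand, Lemma 2.1(4) with exponent $3/2$ shows that $\mathbb E|\zeta_j|\to0$ as $h\to0$.

Start $V$ at $v=(k',k)$. On $I_j$ take $Z=z\Pi_{j-1}H^j$ and $K=k\Pi_{j-1}H^j\ell$, and take zero integrands elsewhere. By the isometry, $\mathbb EY_T^2=k^2+J$. With $u=(z',z)$, (3.1) gives

$$
V_T=v+\sum_{j=1}^J\Pi_{j-1}(\eta_ju+\zeta_jv)=\sum_{j=0}^Jw_j,
$$

where $w_j=\Pi_j(v+\eta_{j+1}u)$ for $j<J$, and $w_J=\Pi_Jv$.

By the choice of the roots, $\chi(w_j)=0$ for $j<J$. The function $\chi$ is $\sqrt2$-Lipschitz. Comparing the sum with its term of largest norm, we obtain

$$
\chi(V_T)^2\leqslant2|w_J|^2+4J\sum_{i<j}|w_i||w_j| .
$$

For $i<j$, we have $\mathbb E[|w_i||w_j|]\leqslant C\prod_{i<l\leqslant j}\mathbb E|\zeta_l|$, which tends to zero with $h$. Also $\mathbb E|w_J|^2=|v|^2\leqslant2$. Thus $\mathbb E\chi(V_T)^2\leqslant5$ for small $h$, while $\|Y_T\|_2\geqslant\sqrt J$. Taking $J$ large gives (3.2). $\square$

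### A.5 Proof of Lemma 3.3

Fix $\Lambda'>\Lambda$ with $\Lambda'\|A\|<1$.

*Step 1: the decoupling function.* Lemma 3.1 with $p=2$ gives solutions $\Theta^{t,x}$. They can be constructed in the filtration of the noise increments after $t$, so $\theta(t,x)\triangleq Y_t^{t,x}$ is deterministic. By **(H1)**, $\theta(\cdot,0)$ is bounded. Uniqueness, and approximation of $X_t$ by simple random variables, give $Y_t=\theta(t,X_t)$ a.s. for each $t$.

For two initial points at time $t$, put $R^2=\mathbb E\int_t^T(|\delta Z|^2+\|\delta K\|^2)du$. Lemma 3.1 gives $\|\delta\Theta\|_{\mathscr M^2}\leqslant C|\delta x|$. The splitting in A.3 and the isometry give

$$
\big(|\delta\theta|^2+R^2\big)^{1/2}\leqslant\Lambda\big(|\delta x|^2+\|A\|^2R^2\big)^{1/2}+C\varpi(T-t)|\delta x| .
$$

Square this inequality and use $R\leqslant C|\delta x|$ and $\Lambda\|A\|<1$. It follows that $\theta(t,\cdot)$ is $\Lambda'$-Lipschitz if $T_0$ is small.

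*Step 2: a bound on $Z$ and $\|K\|$.* Let $\operatorname{Var}$ denote the trace of the conditional covariance. For $t_1<t_2$, Step 1 implies

$$
\operatorname{Var}(Y_{t_2}|\mathcal F_{t_1})\leqslant\Lambda'^2\operatorname{Var}(X_{t_2}|\mathcal F_{t_1}).
$$

Sum this over a partition of an interval $(r,t]$, multiply by $1_B$ with $B\in\mathcal F_r$, and take expectations. The drifts are square integrable, so their contribution vanishes as the mesh tends to zero. With the coefficients evaluated along the solution, we get

$$
\mathbb E\Big[1_B\int_r^t\big(|Z|^2+\|K\|^2\big)du\Big]\leqslant\Lambda'^2\,\mathbb E\Big[1_B\int_r^t\big(|\sigma|^2+\|f\|^2\big)du\Big].
$$

Such rectangles generate the predictable $\sigma$-field, so the inequality holds a.e. between the integrands. Using **(H0)**, **(H1)** and $\Lambda'\|A\|<1$, we conclude that

$$
|Z_t|+\|K_t\|\leqslant C(1+|X_{t-}|),\qquad dt\otimes dP\text{-a.e.}\tag{A.3}
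$$

*Step 3: a pointwise bound on $K$.* For $r<t$, (A.3) yields

$$
|\theta(t,x)-\theta(r,x)|\leqslant\Lambda'\mathbb E|X_t^{r,x}-x|+\big|\mathbb E[Y_t^{r,x}-Y^{r,x}_r]\big|\leqslant C(1+|x|)\sqrt{t-r}.
$$

So $\theta$ is continuous, and $Y$ is indistinguishable from $\theta(\cdot,X)$. Hence $|K|\leqslant\Lambda'|f|$ at every atom of $N$. By compensation, this holds $dP\otimes dt\otimes d\nu$-a.e. Since $\Lambda'a_{22}<1$, (A.3) gives

$$
|K_t(e)|+|f|\leqslant C\ell(e)(1+|X_{t-}|).\tag{A.4}
$$

*Step 4: moments.* Let $\tau_j=\inf\{t\geqslant s:|X_t|\geqslant j\}$. By (F1), (F2), (A.3) and (A.4),

$$
\mathbb E\sup_{s\leqslant u\leqslant t\wedge\tau_j}|X_u|^p\leqslant C\|\xi\|_p^p+C\,\mathbb E\int_s^{t\wedge\tau_j}\big(1+|X_{u-}|^p\big)du .
$$

Gronwall's lemma and Fatou's lemma give $\|X\|_{\mathbb S}\leqslant C_p(1+\|\xi\|_p)$. The bounds on $Y$, $Z$ and $K$ follow from Step 1, (A.3), (A.4) and Lemma 2.1(1). $\square$
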